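# Distributed order-sorted theorem proving with shared predicates: zero, one, or unboundedly many Skolem constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Report procedures, in which agents exchange only sentences of their common languages, are complete on signature trees but can fail on cyclic networks. We let linked agents split cases on such sentences, and we ask how many Skolem constants must then be public at one time. We work in order-sorted first-order logic, with meets of sorts interpreted as intersections. The network is connected, its shared symbols are predicates, and the holders of each symbol are connected. Without equality there are exactly three possibilities: no constant is ever needed; one is sometimes needed and always suffices; or no computable function of the input size bounds the number needed. With equality the middle case disappears. The case is decidable in polynomial time from the network. The first case occurs exactly when every sort has a signature tree of its own, where different sorts may use different trees. As a consequence, we determine which finite families of finite many-sorted signatures, with equality, over the same sorts and without shared constants, satisfy Robinson's joint consistency theorem.

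## 1 Introduction

In distributed theorem proving, several agents hold parts of a theory in overlapping signatures and cooperate to refute their union. Amir and McIlraith [3] and Keisler and Keisler [10] studied agents that report consequences to their neighbors in a common language. By Craig interpolation, such reports suffice on a *signature tree*, a tree in which the holders of any set of symbols are connected. Kim [11] gave a report procedure for Order-Sorted First-Order Logic (OSFOL). It is refutation-complete on signature trees, provided that the clauses sent have a form that can be un-Skolemized.

On cyclic networks, reporting is incomplete even in propositional logic. There the remedy is to reason under hypotheses [2]. In first-order logic a further difficulty appears. Suppose that three agents know, respectively,

$$\forall x\,(p(x)\leftrightarrow q(x)),\qquad \forall x\,(q(x)\leftrightarrow r(x)),\qquad \forall x\,(r(x)\leftrightarrow\neg p(x)).$$

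Each has a model in which its two predicates are infinite and co-infinite. Any two of these models agree on all common sentences, so no case analysis on such sentences finds the contradiction. The agents must talk about the same element. That is, some Skolem constant must be passed on without being un-Skolemized.

We call such a public constant a *name*. The *width* of a network is the number of names that must be available at one time in order to refute every unsatisfiable knowledge base by cases. We assume that meets of sorts denote intersections, that shared symbols are predicates, and that the network and the holders of each symbol are connected. Private symbols and knowledge bases are unrestricted. Under these assumptions we prove the following.

1. The width is $0$, $1$ or infinite, and it is never $1$ if equality is present. If it is infinite, the number of names needed has no computable bound. A polynomial-time test tells the cases apart (Theorem 3.9).
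2. The width is $0$ exactly when every sort has its own signature tree. These are also exactly the networks on which complete theories that agree along every link are always jointly satisfiable (Theorem 3.8).

The second class includes networks that contain no signature tree. Thus sorts, besides pruning the local search, enlarge the class of networks on which sentences suffice. With equality, we also treat shared function symbols of positive arity and minimal result sort. This gives the many-sorted joint consistency theorem stated in the abstract (Corollary 3.11).

Robinson's theorem [15] concerns two theories. Its many-sorted versions [7, 8] concern pushouts of signatures. It extends to families whose pairwise intersections all coincide [12, Corollary 3.4], and by iteration to signature trees, but it fails for three theories in general (see [1] for a discussion). For database relations, the corresponding local-to-global property characterizes acyclic schemes [4].

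The result closest to our tree condition is due to Chen [6]. It says that diagrams over a finite poset can be completed in every category with amalgamation and joint embedding exactly when every upward-closed subset is simply connected. Our condition is local in a similar way. Chen's theorem concerns all such categories at once, however, and does not say which particular signatures admit a counterexample. We have not found the exact criterion for signatures, or the classification by names, in earlier work.

Section 2 fixes the logic and defines the conditions on a network. Section 3 gives the procedures, an example, and the proofs. Section 4 states what remains open.

## 2 Preliminaries

### 2.1 Syntax and semantics

The *sort hierarchy* is a finite lattice $(S,\preceq)$ with $\bot\neq\top$. Predicate and function symbols have declared argument and result sorts, all different from $\bot$. A structure $M$ interprets $\top$ as its universe, $\bot$ as the empty set, and each $s\ne\bot$ as a non-empty set $s^M$. We require

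$$(s\sqcap t)^M=s^M\cap t^M .$$

This is stronger than the monotonicity required in [11]. It holds in Herbrand structures, and order-sorted unification treats meets in this way.

Every element then has a least sort. The elements with least sort $s$ form the *cell* $s$, and we also call each $s\in S\setminus\{\bot\}$ a cell. Cells partition the universe, and some may be empty. Every language contains the sort predicates, so membership in a cell is expressed by a quantifier-free formula. We treat the logic both with and without equality.

We identify formulae with their unsorted relativizations, taking a predicate to be false outside its declared sorts. The axioms for the sorts and for an agent's declarations are tacitly part of its knowledge. This adds no expressive power to function-free formulae. Once the cells of the free variables are known, one can divide each quantifier by cells and replace ill-sorted atoms by falsity.

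In a finite relational signature there are, up to equivalence, finitely many formulae with given free variables and quantifier rank at most $n$. A finite set containing a representative of each is computable [13].

### 2.2 Signature networks and ground refutations

A *signature network* $\mathbb S=(V,E,L(\cdot))$ is a finite undirected graph of *agents* and *links*, with a finite signature $L(a)$ for each agent. All agents have the same sort hierarchy. The *holders* of a set $X$ of symbols form the set

$$V(X)=\{a\in V: X\subseteq L(a)\}.$$

A symbol is *shared* if it has at least two holders, and *private* otherwise. For $a\ne b$, the *common language* of $a$ and $b$ is built from $\ell(a,b)=L(a)\cap L(b)$, the sort predicates, and equality if present. We make two assumptions.

- **(A1)** The graph is connected, and the holders of each symbol induce a connected subgraph.
- **(A2)** Every shared symbol is a predicate symbol.

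Assumption (A2) is relaxed in Section 3.6.

A *knowledge base* $K$ gives each agent a finite set $K(a)$ of sentences. These may use $L(a)$ and further private symbols. We call $K$ *unsatisfiable* if $\bigcup_a K(a)$ is. To prove a query, the deciding agent adds its negation to its own set, so we consider only refutations.

Herbrand's theorem says that an unsatisfiable set of equality-free clauses has a finite, propositionally unsatisfiable set of ground instances. We apply it to an unsatisfiable $K$ as follows. Convert each $K(a)$ to clauses, using new private Skolem symbols, and give one agent a new private constant. If equality is present, add to each agent's clauses the equality axioms for its symbols, and treat $=$ as an ordinary predicate.

We say that $K$ has a *ground refutation with $n$ terms* if some finite, propositionally unsatisfiable set of ground instances of these clauses contains $n$ distinct terms, subterms included. Every unsatisfiable $K$ has one for some $n$.

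### 2.3 Clusters and obstructions

A predicate *touches* the cell $t$ if $t$ is below one of its argument sorts. It is *polyadic* if its arity is at least two.

Let $Y$ be a set of shared symbols. Join two cells if some polyadic symbol of $Y$ touches both, and let $C_s(Y)$ be the connected component of the cell $s$. Let $[Y]_s$ be the set of symbols of $Y$ that touch a cell of $C_s(Y)$. We call $Y$ an *$s$-cluster* if $[Y]_s=Y$. A cluster is *rich* if it contains a polyadic symbol. The empty set is a cluster.

For $a\ne b$, put $X_s(a,b)=[\ell(a,b)]_s$. For a link $e=ab$ we also write $X_s(e)$. Informally, these are the common symbols that can say something about an element of cell $s$. The definitions give two facts.

- **(F1)** $[Y]_s$ is the largest $s$-cluster contained in $Y$, and $C_s([Y]_s)=C_s(Y)$. In particular, if $a$ and $b$ hold an $s$-cluster $X$, then $X\subseteq X_s(a,b)$.
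- **(F2)** If $t\in C_s(Y)$, then $[Y]_t=[Y]_s$.

A *signature tree for $s$* is a spanning tree of $(V,E)$ in which $V(X)$ is connected or empty for every $s$-cluster $X$. With a single cell and no nullary predicates, this is an ordinary signature tree.

An *obstruction* consists of a cell $s$, an $s$-cluster $X$, and a partition of $V(X)$ into non-empty sets $U,U'$ that satisfies one of the following.

- **(O1)** No link joins $U$ to $U'$.
- **(O2)** $X_s(a,b)=X$ for all $a\in U$ and $b\in U'$. Moreover, there are distinct agents $a_0,\dots,a_r$ with $a_0\in U$, $a_r\in U'$, and $X_s(a_{i-1},a_i)\not\subseteq X$ for $1\le i\le r$.

Consecutive agents in (O2) need not be linked. The obstruction is *rich* if $X$ is rich. Note that $X\neq\emptyset$. Otherwise $U\cup U'=V$, so some link would cross the partition, and so would some step of any sequence from $U$ to $U'$.

## 3 The OSFOL case procedure for automated theorem proving

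### 3.1 The procedures

**Algorithm 3.1.** OSFOL-CASES$(\mathbb S,K)$

A *state* consists of a finite set of *names* and, for each agent $a$, a finite set $\Gamma_a$ of sentences in its language extended by these names. Names are new constants of sort $\top$ that are known to all agents. Initially there are no names and $\Gamma_a=K(a)$. A state is *closed* if some single $\Gamma_a$ is unsatisfiable. Grow a tree of states by the following rules.

- **Split.** Choose a link $ab$ and a sentence $\phi$ of its common language, possibly containing current names. In one successor both agents add $\phi$, and in the other both add $\neg\phi$. An agent may also split alone on a sentence of its own language.
- **Name.** If $\Gamma_a\models\exists x\,\phi(x)$, introduce a new name $c$ and add $\phi(c)$ to $\Gamma_a$. Only $c$ is announced.
- **Release.** Withdraw a name $c$. Each agent replaces $\Gamma_a$ by the sentence $\exists x\bigwedge\Gamma_a[x/c]$.

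Return success when all leaves are closed.

A finite tree with closed leaves is a *refutation*. Its *width* is the largest number of names in one state. The width $w(\mathbb S)$ is the least $k$ such that every unsatisfiable knowledge base over $\mathbb S$ has a refutation of width at most $k$. It is $\infty$ if there is no such $k$.

The procedure is sound: if $\bigcup_a\Gamma_a$ is satisfiable in a state, then it is satisfiable in some successor. Every side condition concerns one agent and can be verified by that agent's own prover. A report is a special case of a split, since the second successor is closed when $\Gamma_a\models\phi$. Apart from names, the additional resource is synchronization: the agents must know which case is being considered.

Without names, the case analysis can be left to a propositional decider. For each link $e$, fix a computable finite set $\Delta_n(e)$ of its common sentences of quantifier rank at most $n$ that represents all of them.

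**Algorithm 3.2.** OSFOL-CASE-REPORT$(\mathbb S,K)$

- Assign a propositional letter to each pair $(e,\phi)$ with $\phi\in\bigcup_n\Delta_n(e)$.
- Each agent $a$ considers, for every $n$, every truth assignment to the letters $(e,\phi)$ with $a\in e$ and $\phi\in\Delta_n(e)$. It tries to refute $K(a)$ together with the corresponding sentences and negated sentences. These searches use a refutation-complete prover and are interleaved fairly.
- When a search succeeds, the agent reports to the decider the propositional clause that excludes this assignment.
- The decider returns success when the clauses received are propositionally unsatisfiable.

This procedure is sound, since a model of $\bigcup_aK(a)$ determines an assignment satisfying all reports. The decider need not know what the letters mean.

### 3.2 Un-Skolemization and completeness

**Lemma 3.3.** *Let $K$ have a ground refutation with $n$ terms. Then there are sentences*

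$$\Phi_a=\mathsf Q^a_1x_1\cdots \mathsf Q^a_nx_n\;\psi_a(x_1,\dots,x_n)\qquad(a\in V),$$

*with $\psi_a$ quantifier-free, function-free and in the language of $a$, such that:*

1. *$K(a)\models\Phi_a$;*
2. *for each $j$, exactly one agent, the owner of $x_j$, has $\mathsf Q^a_j=\exists$;*
3. *$\bigwedge_a\psi_a$ is propositionally unsatisfiable.*

*Remarks.* This is the lifting of ground terms used in interpolation [9, 16], applied to several agents. It requires no condition on the shape of Skolem terms.

*Proof.* List the terms as $\tau_1,\dots,\tau_n$, with subterms first. By (A2), the head symbol of $\tau_j$ belongs to exactly one agent, which we make the owner of $x_j$. Let $\psi_a$ be the conjunction of the ground instances of $a$'s clauses, with each argument $\tau_j$ of an atom replaced by $x_j$. This renames atoms injectively, so (3) holds.

For (1), expand a model of $K(a)$ to a model of $a$'s clauses. If $a$ owns $x_j$ and $\tau_j=f(\tau_{i_1},\dots,\tau_{i_m})$, choose $x_j=f(x_{i_1},\dots,x_{i_m})$. Let the universal variables take any values. For an instance $C\sigma$ of a clause of $a$, give each variable $y$ of $C$ the value of the $x_j$ that corresponds to $y\sigma$. All function symbols of $C$ belong to $a$. By induction, each term $u$ of $C$ therefore has the value of the $x_j$ that corresponds to $u\sigma$. Since $C$ is true, so is its conjunct of $\psi_a$. ∎

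The next lemma follows the familiar method of splitting on atoms over shared constants, as in [14].

**Lemma 3.4.** *If $K$ has a ground refutation with $n$ terms, then it has a refutation of width at most $n$.*

*Proof.* Introduce $c_1,\dots,c_n$ in order, maintaining

$$\Gamma_a\models \mathsf Q^a_{j+1}x_{j+1}\cdots \mathsf Q^a_nx_n\,\psi_a(c_1,\dots,c_j,x_{j+1},\dots,x_n).$$

At each step the owner applies Name, and the quantifier is universal for every other agent. Then split, on every link, on all atomic sentences of its common language with these names.

Suppose that a leaf is not closed, and choose a model of each $\Gamma_a$. By (A1), all agents that have an atom in their language give it the same truth value. These values satisfy $\bigwedge_a\psi_a$, a contradiction. ∎

### 3.3 An example

Take two disjoint sorts, animals and plants. The predicates $\mathit{Eats}$ and $\mathit{Hides}$ relate animals to plants. The predicate $\mathit{Noct}$ applies to animals, and $\mathit{Toxic}$ applies to plants. Four agents are linked in a cycle, with

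$$\begin{aligned}L(1)&=\{\mathit{Eats},\mathit{Noct}\}, & L(2)&=\{\mathit{Noct},\mathit{Hides}\},\\ L(3)&=\{\mathit{Hides},\mathit{Toxic}\}, & L(4)&=\{\mathit{Toxic},\mathit{Eats}\}.\end{aligned}$$

This network contains no signature tree, and reporting is incomplete on it. To see this, let agents 1, 2 and 3 each know that its two predicates are both empty or both non-empty. Let agent 4 know that exactly one of its predicates is empty. This is unsatisfiable, but every sentence that can be reported is valid.

However, deleting the link $34$ gives a signature tree for animals, and deleting $12$ gives one for plants. Any spanning tree serves for $\top$. By Theorem 3.8 below, Algorithm 3.2 refutes every unsatisfiable knowledge base over this network.

Now merge the two sorts. Then $X=\{\mathit{Eats}\}$, $U=\{1\}$, $U'=\{4\}$ and the sequence $1,2,3,4$ form a rich obstruction. By Theorem 3.9, the width becomes infinite. If instead all four predicates are unary on one sort, the width is $1$ without equality and infinite with equality.

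### 3.4 Gluing local models

We treat two settings together.

- **Setting I.** There is no obstruction. Every cluster is called *marked*.
- **Setting II.** There is no rich obstruction, and equality is absent. The rich clusters are called *marked*.

In both settings, a cluster containing a marked cluster is marked, and no obstruction has a marked cluster.

We choose links greedily, as in the maximum-weight construction of join trees [5]. Fix one linear order on $E$. For a cell $s$, list the links by decreasing $|X_s(e)|$, breaking ties by the fixed order. Let $F_s$ consist of the links $e$ such that $X_s(e)$ is marked and the ends of $e$ are not joined by a path of earlier links inside $V(X_s(e))$.

**Lemma 3.5.** *In either setting, the following hold for every cell $s$.*

1. *For every marked $s$-cluster $X$, any two agents of $V(X)$ are joined by an $F_s$-path inside $V(X)$.*
2. *If $ab\in F_s$ and $t\in C_s(\ell(a,b))$, then $ab\in F_t$.*
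3. *For each $e\in F_s$ there is a partition $V=A\sqcup B$ such that $e$ is the only link of $F_s$ between $A$ and $B$, and $X_s(a,b)\subseteq X_s(e)$ for all $a\in A$ and $b\in B$.*

*Proof.* (1) We first show, by induction along the list, that if $X_s(e)$ is marked, then the ends of $e$ are joined by an $F_s$-path inside $V(X_s(e))$. This is clear if $e\in F_s$. Otherwise they are joined by earlier links $f$ inside $V(X_s(e))$. By (F1), $X_s(f)\supseteq X_s(e)$. Hence $X_s(f)$ is marked and $V(X_s(f))\subseteq V(X_s(e))$, so the induction hypothesis applies.

Now $V(X)$ is connected in $(V,E)$, because (O1) fails. Every link $e$ inside $V(X)$ has $X_s(e)\supseteq X$, so it can be replaced by an $F_s$-path inside $V(X)$.

(2) Let $X=X_s(a,b)$, so that $t\in C_s(X)$. By (F2), every link $f$ inside $V(X)$, including $ab$, has $X_t(f)=X_s(f)$. The lists for $s$ and $t$ therefore order these links in the same way. So $ab$ passes the test for $F_t$.

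(3) Let $e=uv$ and $X=X_s(e)$. The link $e$ lies on no $F_s$-cycle inside $V(X)$. Indeed, the last link $f$ of such a cycle would satisfy $X_s(f)\supseteq X$ and $|X_s(f)|\le|X|$. Then $X_s(f)=X$, and the rest of the cycle would exclude $f$ from $F_s$.

By (1), deleting $e$ therefore divides $V(X)$ into exactly two $F_s$-components $U\ni u$ and $U'\ni v$. For $a\in U$ and $b\in U'$, the cluster $X_s(a,b)\supseteq X$ is marked. Its holders lie in $V(X)$ and are $F_s$-connected, so they include $u$ and $v$. Thus

$$X_s(a,b)=X\qquad(a\in U,\ b\in U').\tag{$*$}$$

Let $H_e$ be the graph on $V$ whose edges are the links of $F_s\setminus\{e\}$ and all pairs $ab$ with $X_s(a,b)\not\subseteq X$. We show by induction on $|X|$ that $H_e$ has no path from $u$ to $v$. The component of $u$ can then be taken as $A$.

Suppose that there is a simple such path. Since $e$ is not an edge of $H_e$, the path and $e$ form a cycle. If the path contains a link $f\in F_s$ with $X_s(f)\subsetneq X$, then the rest of the cycle lies in $H_f$ and joins the ends of $f$. This contradicts the induction hypothesis.

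So each edge $ab$ of the path either satisfies $X_s(a,b)\not\subseteq X$, or is a link of $F_s\setminus\{e\}$ with $X_s(a,b)=X$. An edge of the second kind lies inside $U$ or inside $U'$. Hence the segment from the last agent in $U$ to the next agent in $U'$ uses only edges of the first kind. With $(*)$, this is an obstruction of type (O2) with a marked cluster, a contradiction. ∎

Let $(M_a)_{a\in V}$ be structures for the agents' languages. The family is *$n$-coherent* if, for every link $ab$, the structures $M_a$ and $M_b$ satisfy the same common sentences of quantifier rank at most $n$.

The *pattern* of an element of $M_a$ is its cell together with the set of shared unary predicates of $L(a)$ that hold of it. A *global pattern* is a cell together with any set of shared unary predicates. It is *realized* if, for every $a$, its restriction to $L(a)$ is the pattern of an element of $M_a$. The family is *matched* if the pattern of every element of every $M_a$ is the restriction of a realized global pattern.

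**Lemma 3.6.** *Let $K$ have a ground refutation with $n$ terms. In Setting I, no family of models $M_a\models K(a)$ is $n$-coherent. In Setting II, no such family is both $n$-coherent and matched.*

*Proof.* Suppose otherwise, and take the sentences $\Phi_a$ of Lemma 3.3. We play an Ehrenfeucht–Fraïssé game on every link. For $j=1,\dots,n$ we choose a cell $s_j$ and elements $m^j_a\in M_a$ of that cell, with the following properties.

- **(α)** For every shared unary predicate $p$, all its holders $a$ give $p(m_a^j)$ the same truth value.
- **(β)** $M_a\models \mathsf Q^a_{j+1}x_{j+1}\cdots \mathsf Q^a_nx_n\,\psi_a(m_a^1,\dots,m_a^j,x_{j+1},\dots,x_n)$.
- **(γ)** For every link $e=ab$, the tuples $(m_a^i)_i$ and $(m_b^i)_i$ satisfy the same common formulae of rank at most $n-j$. Here $i$ ranges over the indices $i\le j$ with $e\in F_{s_i}$.

Conditions (β) and (γ) hold for $j=0$. At step $j$, the owner of $x_j$ chooses a witness for its existential quantifier. Let $s=s_j$ be the cell of that witness. Any choices for the other agents preserve (β).

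For $ab\in F_s$, call two elements of cell $s$, one in $M_a$ and one in $M_b$, *partners* if appending them to the tuples of this link gives (γ) at step $j$. Every element of cell $s$ on either side has a partner. To see this, describe the extended tuple up to rank $n-j$ by a single common formula, which also specifies the cell. Quantify its last variable existentially and apply (γ) at step $j-1$.

For $W\subseteq V$, call a tuple $(m_a)_{a\in W}$ of elements of cell $s$ *admissible* if the holders in $W$ of each shared unary predicate agree on it, and $m_a,m_b$ are partners for each link $ab\in F_s$ inside $W$.

*Claim.* Let $W$ be $F_s$-connected in Setting I, or arbitrary in Setting II. For each $a\in W$, every element of cell $s$ in $M_a$ is the $a$-th entry of an admissible tuple on $W$.

We use induction on $|W|$. Suppose first that $W$ contains no link of $F_s$. In Setting I, $W$ is then a singleton. In Setting II, a realized global pattern supplies the tuple.

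Otherwise choose $e=uv\in F_s$ inside $W$. Take the partition of Lemma 3.5(3), named so that $a,u\in A$. In Setting I, both $W\cap A$ and $W\cap B$ are $F_s$-connected, since $e$ is the only link of $F_s$ between them. Extend the given element to an admissible tuple on $W\cap A$. Choose a partner $m_v$ of $m_u$, and extend $m_v$ to an admissible tuple on $W\cap B$.

It remains to check a unary predicate $p$ with holders in both parts. If $p$ does not touch $s$, it is false of all entries. Otherwise $p\in X_s(e)$, by Lemma 3.5(3). Then $u$ and $v$ hold $p$, and the partners $m_u,m_v$ agree on it. This proves the claim.

Apply the claim to $W=V$ and the owner's witness. In Setting I, $V$ is $F_s$-connected by Lemma 3.5(1) with $X=\emptyset$. The tuples of links outside $F_s$ do not change, so step $j$ is complete.

After step $n$, each agent has a truth assignment satisfying $\psi_a$. We show that these assignments agree on common atoms. They agree on sort predicates by the choice of cells, and on unary predicates by (α). They agree on nullary predicates by coherence and (A1).

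Consider $p(x_{j_1},\dots,x_{j_m})$ with $p$ shared and polyadic. If the cells $s_{j_1},\dots,s_{j_m}$ do not fit the declaration of $p$, the atom is false for all holders. Otherwise $p$ touches all these cells, and $\{p\}$ is a marked $s_{j_1}$-cluster. By Lemma 3.5(1), any two holders are joined by an $F_{s_{j_1}}$-path of holders. By Lemma 3.5(2), each link of that path belongs to every $F_{s_{j_i}}$. Hence (γ) gives agreement along the path.

Finally, an atom $x_i=x_j$ can occur only in Setting I. If $s_i\ne s_j$, it is false for everyone. Otherwise (γ) gives agreement along $F_{s_i}$, which connects all agents.

The assignments thus combine to satisfy $\bigwedge_a\psi_a$, contradicting Lemma 3.3. ∎

### 3.5 Knowledge bases that need names

**Lemma 3.7.** *Suppose that $\mathbb S$ has an obstruction.*

1. *There is an unsatisfiable knowledge base in the shared symbols that has models $M_a\models K(a)$ whose $\ell(a,b)$-reducts are isomorphic for every link $ab$. It has no refutation of width $0$.*
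2. *If the obstruction is rich, or equality is present, then no computable function of the length of an unsatisfiable knowledge base over $\mathbb S$ bounds the least width of its refutations.*

*Proof.* Let the obstruction be $(s,X,U,U')$, and fix which of (O1) and (O2) it satisfies. We make two agents disagree about the size of a set that no link between disagreeing agents can count.

*Step 1: the symbols.* In case (O2), let $\ell_i=\ell(a_{i-1},a_i)$ and $Y_i=[X\cap\ell_i]_s$. Some $q_i\in\ell_i\setminus X$ touches a cell of $C_s(Y_i)$. Otherwise we would have $C_s(\ell_i)=C_s(Y_i)$ and $[\ell_i]_s\subseteq X$.

Both $Y_i\cup\{q_i\}$ and $X\cup\{q_i\}$ are $s$-clusters. By (F1) and (O2), no $q_i$ is held both by an agent of $U$ and by an agent of $U'$. Put $Z=X\cup\{\star\}$, where $\star$ is a new mark. In case (O1) there are no $q_i$, and we put $Z=X$.

*Step 2: the structures.* A *color* is a subset of $Z$. Let $P_k$ be a set of *points*, with exactly $k$ points of color $Z$ and countably infinitely many of every other color. Take $P_{k+1}$ to be $P_k$ with one extra point.

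A symbol $p\in X$ is *on* at a point if $p$ belongs to its color. Each $q_i$ is on if $\star$ belongs to the color. Other shared symbols are never on.

The structure $N_k$ has one element $(d,t)$ of cell $t$ for each $d\in P_k$ and each cell $t$. A shared predicate holds of a well-sorted tuple exactly when all its entries lie over one point at which the predicate is on. Nullary predicates are false.

Fix $k\ge0$. Let $M_a$ be the reduct, to the shared symbols of $a$, of $N_{k+1}$ if $a\in U$ and of $N_k$ otherwise. We claim:

> **(†)** For every link $ab$ and every finite subset of $N_k$, there is an isomorphism between the $\ell(a,b)$-reducts of $M_a$ and $M_b$ that fixes this subset pointwise.

Only the case $a\in U$, $b\notin U$ needs proof. If $b\notin V(X)$, choose $z\in X\setminus L(b)$. If $b\in U'$, we are in case (O2) and $\ell(a,b)$ contains no $q_i$, so we choose $z=\star$. In either case, the same symbols of $\ell(a,b)$ are on at points of color $Z$ and at points of color $Z\setminus\{z\}$. The points of these two colors form a countably infinite set in both $P_k$ and $P_{k+1}$. Take a bijection between these sets that fixes the finitely many points required, and extend it by the identity. This proves (†).

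*Step 3: $k$ names do not suffice.* Let $K$ be any knowledge base such that each $K(a)$ holds in an expansion of $M_a$ by private symbols. We show that $K$ has no refutation of width at most $k$.

Call a state *safe* if its names have one interpretation in $N_k$ under which each $\Gamma_a$ holds in some such expansion of $M_a$. The initial state is safe, and no safe state is closed. So it suffices to show that each rule gives a safe state a safe successor.

For a split on a link, this follows from (†). For a local split and for Release it is immediate. When Name is applied, at most $k-1$ names are in use. If the agent's witness lies in $N_k$, use it. Otherwise it lies over the extra point of $P_{k+1}$. One of the $k$ points of color $Z$ in $P_k$ has no named element over it. Exchanging these two points is an automorphism of $N_{k+1}$ that fixes the old names. Transport the agent's witness and private symbols along this automorphism. The witness now lies in $N_k$, so the successor is safe.

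*Step 4: the contradiction.* For an $s$-cluster $Y$, let $\theta_Y(x)$ say that $x$ is in cell $s$ and that there are elements $x_t$ of cell $t$, for $t\in C_s(Y)\setminus\{s\}$, such that every well-sorted atom $p(x_{t_1},\dots,x_{t_m})$ with $p\in Y$ holds. Here $x_s$ stands for $x$. This is an equality-free formula in the symbols of $Y$. For $s$-clusters $Y\subseteq X$, the implication $\theta_X\to\theta_Y$ is valid.

In $N_k$ and $N_{k+1}$, the atoms of a polyadic $p\in Y$ force all $x_t$ with $t$ touched by $p$ to lie over one point. By the definition of $C_s(Y)$, all the $x_t$ then lie over one point. Hence $\theta_Y$ defines the set of $(d,s)$ such that all symbols of $Y$ are on at $d$.

Next we choose a formula $\delta(x,y)$ that expresses distinctness on the elements $(d,s)$ with $d$ of color $Z$. With equality, take $x\ne y$. If $X$ is rich, some polyadic $R\in X$ touches $s$, say in its first argument, and we take

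$$\delta(x,y)=\exists\bar z\,\big(R(x,\bar z)\wedge\neg R(y,\bar z)\big).$$

For a formula $\rho(x)$, put

$$\sigma_k[\rho]=\exists x_0\cdots\exists x_k\Big(\bigwedge_i\rho(x_i)\wedge\bigwedge_{i\ne j}\delta(x_i,x_j)\Big).$$

The sentence $\sigma_0[\rho]$ does not use $\delta$, so it is available for every obstruction.

In case (O1), choose $u\in U$ and $u'\in U'$, and let $\rho=\rho'=\theta_X$.

In case (O2), let $u=a_0$, $u'=a_r$ and $\eta_i=\theta_{Y_i\cup\{q_i\}}$. Put $\rho=\theta_X\wedge\eta_1$ and $\rho'=\theta_X\wedge\eta_r$. For $0<i<r$, give $a_i$ the sentence

$$\forall x\,\big(\eta_i(x)\wedge\theta_{Y_{i+1}}(x)\to\eta_{i+1}(x)\big).$$

It is in the language of $a_i$. It holds in $M_{a_i}$, because all the $q_i$ are on at the same points. Since $\theta_X$ implies each $\theta_{Y_i}$, these sentences together imply $\forall x\,(\rho\to\rho')$.

In both cases, give $u$ the sentence $\sigma_k[\rho]$ and give $u'$ the sentence $\neg\sigma_k[\rho']$. The remaining agents get nothing. The knowledge base is unsatisfiable. However, $\rho$ and $\rho'$ define the elements of cell $s$ over points of color $Z$, so $M_a\models K(a)$ for every $a$. Taking $k=0$ proves (1).

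*Step 5: no computable bound.* Assume that $\delta$ is available. We use the standard encoding behind Trakhtenbrot's theorem [13]. From a Turing machine one computes a relational sentence $\alpha$, with equality, which says the following. The universe is a discrete linear order with endpoints; this order indexes the times and tape squares of the run on empty input; and the last time is the first at which the machine has halted. If the machine halts after $k-1$ steps, then $\alpha$ is satisfiable and all its models have exactly $k$ elements.

Replace the sentence of $u'$ by one saying that $\neg\delta$ is an equivalence relation on $\rho'$, and that new private predicates, invariant under this relation, make the quotient a model of $\alpha$. Replace the sentence of $u$ by the same statement for $\rho$, with its own private predicates and with one class removed from the quotient. In both sentences, the equality of $\alpha$ is written as $\neg\delta$.

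This knowledge base is computable from the machine. If the machine halts after $k-1$ steps, the new sentences imply $\sigma_k[\rho]$ and $\neg\sigma_k[\rho']$, and they hold in expansions of $M_u$ and $M_{u'}$. The knowledge base is then unsatisfiable, and by Step 3 every refutation has width greater than $k$. A computable bound on the width would therefore decide the halting problem. ∎

### 3.6 Main results

**Theorem 3.8.** *Let $\mathbb S$ satisfy (A1) and (A2). With or without equality, the following are equivalent.*

1. *There is a signature tree for every sort $s\ne\bot$.*
2. *There is no obstruction.*
3. *$w(\mathbb S)=0$.*
4. *Algorithm 3.2 returns success on every unsatisfiable knowledge base.*
5. *Whenever complete satisfiable $L(a)$-theories $T_a$ agree on the common sentences of every link, $\bigcup_aT_a$ is satisfiable.*

*If these conditions hold and $K$ has a ground refutation with $n$ terms, then splits on sentences of quantifier rank at most $n$ suffice to refute $K$.*

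*Proof.* (1)⇒(2). A signature tree for $s$ clearly excludes (O1). Suppose that (O2) holds. The tree path from $a_0$ to $a_r$ lies in $V(X)$, so it contains a link $e$ between $U$ and $U'$. This link has $X_s(e)=X$. Deleting $e$ from the tree separates some pair $a_{i-1},a_i$. The holders of $X_s(a_{i-1},a_i)$ are connected in the tree, so they include both ends of $e$. By (F1), $X_s(a_{i-1},a_i)\subseteq X$, a contradiction.

(2)⇒(1). In Setting I, $F_s$ connects $V$ by Lemma 3.5(1) and has no cycle by Lemma 3.5(3). By Lemma 3.5(1) it is a signature tree for $s$.

(2)⇒(3),(4). Let $K$ have a ground refutation with $n$ terms. Fix truth values for the sentences of $\Delta_n(e)$ on every link $e$. By Lemma 3.6, some $K(a)$ is unsatisfiable together with the values on the links at $a$. Hence splitting on all these sentences closes every leaf. This also gives the bound on quantifier rank. Likewise, in Algorithm 3.2 each of these finitely many assignments is eventually excluded by a report.

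(2)⇒(5). If the union is unsatisfiable, compactness gives finite subsets $K(a)\subseteq T_a$ that form an unsatisfiable knowledge base. Models of the $T_a$ are $n$-coherent for all $n$, contradicting Lemma 3.6.

Finally, suppose that (2) fails, and take $K$ and $(M_a)$ from Lemma 3.7(1). Then (3) fails. The truth values of common sentences in the $M_a$ satisfy every clause reported by Algorithm 3.2, so (4) fails. Expand each $M_a$ arbitrarily to $L(a)$. The complete theories of these expansions violate (5). ∎

**Theorem 3.9.** *Let $\mathbb S$ satisfy (A1) and (A2). A knowledge base over $\mathbb S$ has a refutation if and only if it is unsatisfiable. Moreover, exactly one of the following holds.*

1. *There is no obstruction, and $w(\mathbb S)=0$.*
2. *Equality is absent, there are obstructions but none is rich, and $w(\mathbb S)=1$.*
3. *There is a rich obstruction, or there is an obstruction and equality is present. Then $w(\mathbb S)=\infty$, and no computable function of the length of the knowledge base bounds the width needed.*

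*The case that holds can be determined in time polynomial in the size of $\mathbb S$ and the sort hierarchy.*

*Proof.* The first assertion follows from soundness and Lemma 3.4. Case (1) follows from Theorem 3.8, and case (3) from Lemma 3.7(2).

In case (2), Lemma 3.7(1) gives $w(\mathbb S)\ge1$. For the upper bound, let $K$ have a ground refutation with $n$ terms. Split on all sentences of every $\Delta_n(e)$. Then let each agent split alone, for each of its finitely many possible patterns, on whether some element has that pattern.

Consider a resulting state that is not closed, and choose models $M_a\models\Gamma_a$. They are $n$-coherent, so by Lemma 3.6 they are not matched. Thus some $M_a$ has an element whose pattern $\pi$ is not the restriction of a realized global pattern. By the local splits, $\Gamma_a$ implies that such an element exists. Agent $a$ introduces a name $c$ for one. Now split, on every link, on all common unary atoms at $c$, including the sort predicates.

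Suppose that a resulting leaf is not closed, and choose models $M'_b$ for it. By the local splits, the same patterns occur in $M'_b$ as in $M_b$. By (A1), the patterns of $c$ in the $M'_b$ are restrictions of one global pattern. This global pattern is realized in $(M_b)$ and restricts to $\pi$, a contradiction. So the refutation is complete and has width at most $1$.

For the last assertion, we show that only clusters of the form $X_s(a,b)$ need to be examined. This is clear for (O2). If $(X,U,U')$ satisfies (O1), choose $a\in U$ and $b\in U'$. Then $X_s(a,b)\supseteq X$ satisfies (O1) with the restricted partition, and it is rich if $X$ is.

There are at most $|S||V|^2$ such clusters $X$, each computable by a graph search. Condition (O1) is a connectivity test. For (O2), form the graph on $V$ whose edges are the pairs with $X_s(a,b)\not\subseteq X$. Some partition satisfies (O2) exactly when two different components of the subgraph induced on $V(X)$ lie in one component of the whole graph. ∎

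We now relax (A2) in the presence of equality. In the definitions of Section 2.3, count a function symbol as its graph. Thus a constant counts as a unary predicate, and any other function symbol as a polyadic predicate.

**Theorem 3.10.** *Assume (A1), and let equality be present. Theorems 3.8 and 3.9 remain true if the shared symbols may also include function symbols of positive arity whose result sorts are minimal in $S\setminus\{\bot\}$. The implications from (1) to (3), (4) and (5) in Theorem 3.8 hold for arbitrary shared symbols. Ground refutations, quantifier ranks and the sets $\Delta_n(e)$ refer here to the translation by graphs.*

*Proof.* Replace each shared function symbol by its graph, and give its holders the axioms saying that this graph is total and single-valued. Formulae translate in both directions, so all the positive results transfer.

For Lemma 3.7, fix a point $d_0$ of empty color. Let $f$ be shared, of arity $m\ge1$ and with minimal result sort $t$. Put $f(\bar x)=(d,t)$ if all entries of $\bar x$ lie over a point $d$ at which $f$ is on. Put $f(\bar x)=(d_0,t)$ otherwise.

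The element $(d_0,t)$ has infinitely many preimages, while every other element has at most $|S|^m$. So the formula

$$f(\bar x)=y\ \wedge\ \text{“$y$ has at most $|S|^m$ preimages under $f$”}$$

defines exactly the relation that Step 2 assigns to the graph symbol of $f$. Use this formula in place of that symbol in the knowledge bases, which remain unsatisfiable. The bijections in Steps 2 and 3 can be chosen to fix $d_0$, and they then preserve the relevant functions. The rest of the proof is unchanged. ∎

**Corollary 3.11.** *Let $L_1,\dots,L_m$ be finite many-sorted signatures with equality over the same finite set of sorts, and let no constant belong to two of them. The following are equivalent.*

1. *Every family of complete satisfiable $L_i$-theories that agree pairwise on their common sentences has a satisfiable union.*
2. *For every sort $s$ there is a tree on $\{1,\dots,m\}$ in which $\{i:X\subseteq L_i\}$ is connected or empty for every $s$-cluster $X$.*

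*The implication (2)⇒(1) also holds with shared constants.*

*Proof.* Link all pairs of agents, and form a flat lattice by adding $\bot$ and $\top$ to the sorts. No symbol touches the cell $\top$, so every spanning tree is a signature tree for $\top$. Many-sorted structures are the structures in which this cell is empty. Apply Theorem 3.10 to the equivalence of (1) and (5) in Theorem 3.8. In the counterexample, delete the cell $\top$. This affects neither the isomorphisms nor the truth of the sentences used. ∎

*Remarks.* Theorem 3.9 is false with shared constants. Take one sort, equality, and constants $c_1,\dots,c_m$ with $m\ge4$. Use one agent for each pair $\{c_i,c_j\}$, and link all agents.

The width is at most $m$. Introduce a name for each constant, and pass the defining equation to its holders by splits. Each agent can then rewrite its knowledge with the names in place of the constants. All remaining shared symbols are held by everyone, so Theorem 3.10 finishes the refutation without further names.

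The width is at least $m-2$. Let each agent know that its two constants differ and that there are exactly $m-1$ elements. This is unsatisfiable. Interpret $c_i$ as $i$, and interpret up to $m-3$ names in $\{1,\dots,m\}$. Each agent uses any $(m-1)$-element subset containing its constants and the named elements. Its possible choices are isomorphic, and any two agents have isomorphic common reducts. As in Step 3, every rule has a successor that is again satisfied in this way.

## 4 Concluding remarks

We have classified the order-sorted signature networks satisfying (A1) and (A2) by the number of Skolem constants that a distributed proof by cases must make public. If every sort has its own signature tree, common sentences suffice and the decider needs only propositional reasoning. If equality is absent and the clusters of all obstructions consist of unary predicates, one constant suffices. In every other case the number has no computable bound. None of these results restricts the Skolem terms used inside an agent.

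Three questions remain. We have not classified networks with shared constants, where other finite widths occur. We have not classified networks with shared function symbols when equality is absent or the result sorts are not minimal. Finally, our upper bounds concern names and quantifier rank, not running time. Algorithm 3.2 considers all common sentences of a given rank, and we do not know how far the number of cases can be reduced.
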